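# CERT Coverage from One Swap and One Sign

Claude

*Autonomous unpublished manuscript*

**A short proof, half the margin, and the hypothesis that cannot be dropped**

## Abstract

A planner working from a stale, noisy map needs to know how often its cost intervals are right. The main theorem of Attri's CERT planner answers in two parts: T1a covers the next observation of an edge, and T1b covers its latent cost. We give a short, self-contained proof of both, with the original constants. The simplification is in T1b, which follows from T1a by looking at the sign of one noise draw. The proof needs no unimodality, Anderson inequality, comparison of quantiles or second conformal bound. It also gives latent coverage at half the quantile margin with one error term removed. The source states its distributional assumption both for scores and for raw noise. We use the score form, on which its own proof rests. Under the noise form alone both parts are false, and we prove a corrected latent bound for that setting.

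## 1 Introduction

A robot can check an interval against its next measurement, but it pays the true cost of an edge, which it never sees. *Why should an interval calibrated on measurements contain that cost?*

CERT [2] answers with its coverage theorem T1. Part T1a is imported from weighted conformal prediction [3]. For T1b, the source splits the latent error by the triangle inequality and then has to bound a fresh noise draw by the conformal quantile. It compares the draw with a difference of two draws by Anderson's inequality, transfers the comparison to a weighted quantile, applies the conformal bound again, and takes a union bound.

The fresh noise does not need an upper bound. If the true cost lies outside an interval, symmetric noise pushes the next observation further out at least half the time. Latent misses are therefore at most twice as likely as observable misses. This idea is known from conditional median inference [6, 5]. One obstacle separates it from T1b: CERT's scores can be negative, so doubling the quantile can *shrink* the interval. But the scores have a deterministic lower bound, which limits the shrinkage, and T1b's error term $\pi_{\rm cal}$ is enough to pay for it.

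**Contributions.** (1) A complete proof of T1a and T1b that relies on no cited result (Appendix A.1). (2) From the same proof, a stronger T1b under a weaker noise assumption. (3) Counterexamples that settle which hypotheses are needed (Section 6), and corrected statements (Appendices A.2–A.3). Item (3) is not used in the proof of T1.

## 2 Problem Setting and Assumptions

Each edge $e$ of a directed graph $G=(V,E)$ has an unknown, nonrandom cost $c_e(\tau)>0$ at time $\tau$. At most one edge is observed per round. Observing $e$ at time $\tau$ returns $c_e(\tau)+\eta_\tau$, where the noises $\eta_\tau\sim F_\tau$ are independent. The observation schedule is nonrandom. This is implicit in [2], whose probability bounds and data-independent weights are functions of the schedule.

When an edge $e'$ is observed again after a time $a$, its *score* is
$$|\text{new observation}-\text{previous observation}|-\rho_{e'}a,$$
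where $\rho_{e'}\ge0$ is its drift bound. The calibration buffer holds scores $R_1,\dots,R_n$. Score $R_i$ was recorded at time $\tau_i$, on edge $e_i$, at age $a_i$.

Fix the current time $t$ and an edge $e$. Its last observation $\hat c_e$ was taken at time $t_e$ and has age $a_e=t-t_e$. Let $Y=c_e(t)+\eta$ be a hypothetical new observation, with $\eta\sim F_t$ independent of all the data. Its score is
$$R_0=|Y-\hat c_e|-\rho_ea_e .$$

Write $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, applied to random variables through their laws. The source's assumptions are as follows, with its two forms of A2 kept apart.

- **A1.** $|c_e(\tau')-c_e(\tau)|\le\rho_e|\tau'-\tau|$ for every edge and all times.
- **A2s (score form).** $R_0,\dots,R_n$ are independent, and $d_{\rm TV}(R_i,R_0)\le\varepsilon_{\rm TV}(t-\tau_i)$.
- **A2n (noise form).** $d_{\rm TV}(F_\tau,F_{\tau'})\le\varepsilon_{\rm TV}|\tau'-\tau|$.
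- **A3.** Every $F_\tau$ has a unimodal density symmetric about $0$.

Section 2 of [2] places A2 on the residuals. A2s is the hypothesis of its Lemma A.1, from which it derives both T1a and T1b. A2n is its Assumption A.2. The proof of that lemma suggests that A2n implies the distance bound in A2s, but it does not (Section 6).

## 3 The CERT Intervals

**Quantile.** Fix $\alpha\in(0,1)$ and $\rho_w\in(0,1]$. Put $w_0=1$, $w_i=\rho_w^{\,t-\tau_i}$ for $i\ge1$, and $p_i=w_i/\sum_{j=0}^nw_j$. Thus $p_i\le p_0$. For a probability measure $\mu$ on $\mathbb R\cup\{+\infty\}$ let
$$Q(\mu)=\inf\{x\in\mathbb R:\mu((-\infty,x])\ge1-\alpha\},\qquad\inf\emptyset=+\infty .$$
The conformal quantile and the interval with margin factor $\lambda\ge1$ are
$$q=Q\Big(\sum_{i=1}^np_i\delta_{R_i}+p_0\delta_{+\infty}\Big),\qquad I_\lambda=\{y:|y-\hat c_e|\le\lambda q+\rho_ea_e\}.$$

**Corrections.** Let $b=\max_i\rho_{e_i}a_i$, which the source calls $\langle\rho a\rangle_{\rm cal}$. The error terms in T1 are
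$$\Delta_{\rm stale}=\sum_{i=1}^np_i\min\big(1,2\varepsilon_{\rm TV}(t-\tau_i)\big),\qquad\pi_{\rm cal}=\sup_x\mathbb P\big(x-2b<|\eta|\le x\big).$$
Every calibration score is at least $-b$, so
$$q\ge-b.\tag{1}$$

## 4 Theory

Appendix A contains the statements and proofs.

**T1a/T1b (coverage).** Under A2s, $I_1$ contains $Y$ with probability at least $1-\alpha-\Delta_{\rm stale}$ (Theorem 1). If $\eta$ is also symmetric, $I_2$ contains $c_e(t)$ with probability at least $1-2\alpha-2\Delta_{\rm stale}-\pi_{\rm cal}$ (Theorem 2). These are the conclusions of Theorems A.1 and A.2 of [2].

**Half the margin.** Under the same assumptions, $I_1$ already contains $c_e(t)$ with probability at least $1-2\alpha-2\Delta_{\rm stale}$. This is CERT's default interval, for which [2] reports latent coverage only empirically.

**The noise form.** Under A1, A2n and A3, the latent bound holds after a further deduction of $\varepsilon_{\rm TV}a_e$, even when scores share observations (Theorem 3).

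**Routes.** The edge bounds give a certificate on the optimal route cost (Corollary 1).

## 5 Related work

**Weighted conformal prediction.** Lemma 1 is the case of independent scores in Theorem 2 and Lemma 1 of Barber, Candès, Ramdas and Tibshirani [3]. Its proof is their swap argument, cut down to this case. We include it so that no work is left inside a citation, and we claim no new idea for T1a.

**From observations to latent values.** Medarametla and Candès [6, Theorem 6] show that a prediction interval with miscoverage $\alpha$ misses the conditional median with probability at most $2\alpha$. Guille-Escuret and Ndiaye [5, Proposition 2.3] give a version for noise-free outputs. These are the closest earlier arguments, and the case $\lambda=1$ of Theorem 2 is their argument applied to T1a. That case does not directly give T1b, because $I_2$ need not contain $I_1$. Our addition is the offset $(\lambda-1)b$, which together with (1) handles every margin and both signs of $q$ in one inequality.

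**Stochastic domination.** Einbinder et al. [4] obtain coverage of clean labels when noisy scores dominate clean ones. The source takes a similar route through Anderson's inequality [1]. We use that route only for the supplementary Theorem 3, together with Rosenblatt's conditional probability transform [7].

| Ingredient in the proof of T1b | Source [2] | Appendix A.1 |
|---|---|---|
| Weighted conformal bound | cited, applied twice | proved, applied once |
| Symmetry of the noise | all draws | the fresh draw only |
| Unimodality and Anderson's inequality | used | not used |
| Comparison of score and noise quantiles | used | not used |
| Drift bound A1 | used | not used |
| Passage to the latent cost | triangle inequality and union bound | one inclusion of events |

Table 1: What the two proofs use.

## 6 Counterexamples

Rounds have length $1$. We take $\rho_w=1$ and $n$ so large that $p_0=1/(n+1)<\alpha$, which gives $q\le\max_iR_i$. Once the other parameters are fixed, any $\rho_w$ close enough to $1$ works too. In every example the costs are constant and $R_0,\dots,R_n$ use disjoint observations, so they are independent.

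### 6.1 T1a fails under A1, A2n and A3

Let all noise be uniform on $[-1,1]$, with $\varepsilon_{\rm TV}=0$. Give every edge the conservative drift bound $1$. Observe $n$ edges in rounds $1,\dots,n$, and again in the same order in rounds $n+1,\dots,2n$. Observe a new edge $e$ in round $2n+1$ and put $t=2n+2$.

Every calibration score is at most $2-n$, so $I_1$ has radius at most $3-n$. For $n\ge4$ it is empty, while T1a would claim coverage $1-\alpha$. The law of a score depends on its age, which A2n does not control.

### 6.2 T1b fails under A1, A2n and A3

Set all drift bounds to $0$, so that $\pi_{\rm cal}=0$. For $M\ge4$ and an integer $T\ge1$ let
$$F_\tau=(1-\theta)\,{\rm Unif}[-M,M]+\theta\,{\rm Unif}[-1,1],\qquad\theta=\min(1,\tau/T).$$
Then A3 holds, and A2n holds with $\varepsilon_{\rm TV}=1/T$. Observe $e$ only at time $0$. Fill the buffer by observing $n$ other edges twice each in rounds $T+1,\dots,T+2n$, and put $t=T+2n+1$.

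Now $q\le2$, so $\mathbb P(c_e(t)\in I_2)\le\mathbb P(|\eta_0|\le4)=4/M$. Also $\Delta_{\rm stale}\le4n/T$. As $M,T\to\infty$, coverage tends to $0$ while the claimed level tends to $1-2\alpha$. The correction $\Delta_{\rm stale}$ charges for the age of the buffer but not for the age of the noise in $\hat c_e$.

### 6.3 Path length does not control the route certificate

Corollary A.1 of [2] takes $\alpha=\alpha'/L_{\max}$, where $L_{\max}$ bounds the number of edges on a simple route. It claims that the upper bound ${\rm UB}$, minimized over any candidate set containing the optimistic path, then remains valid. This fails even under A2s.

Join start and goal by $k$ internally disjoint two-edge paths, all of them candidates, so that $L_{\max}=2$. Use standard Gaussian noise, zero drift bounds, and a common edge cost $c$ above the planner's cost floor. Fill the buffer from $n$ disjoint pairs of observations, then observe every edge once more without scoring it. Both forms of A2 hold with $\varepsilon_{\rm TV}=0$, and $\pi_{\rm cal}=0$.

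Condition on the buffer. Each path independently has a fixed positive probability that both its stored errors are below $-2\max_iR_i$. On such a path the upper endpoints of $I_2$ sum to less than ${\rm OPT}=2c$. By dominated convergence, $\mathbb P({\rm UB}<{\rm OPT})\to1$ as $k\to\infty$, while the claimed coverage is $1-2\alpha'$.

## 7 Limitations and Conclusion

Under the hypothesis of the source's proof, T1 follows from one swap of coordinates and the sign of one noise draw. That hypothesis is restrictive, since scores taken at different ages generally have different laws. With A2n in its place the printed theorem is false, and we prove only the corrected latent bound of Theorem 3.

All bounds are marginal and concern a fixed time and schedule. We make no claim about adaptive sensing or about the source's results T2′ and T4–T7. Our comparisons and counterexamples refer to the version of [2] dated June 10, 2026. We have not checked the proofs in its later revision, titled CERT-FLOW.

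## A Theory companion: statements and proofs

### A.1 Per-edge coverage (T1)

This subsection is the entire proof of the main theorem.

**Lemma 1 (swap; after [3]).** *Let $X=(X_0,\dots,X_n)$ have independent real entries, and put $q(X)=Q\big(\sum_{i\ge1}p_i\delta_{X_i}+p_0\delta_{+\infty}\big)$. Then*
$$\mathbb P\big(X_0>q(X)\big)\le\alpha+\sum_{i=1}^np_i\min\big(1,2d_{\rm TV}(X_i,X_0)\big).$$

*Proof.* Put $q^*(X)=Q\big(\sum_{i\ge0}p_i\delta_{X_i}\big)$, and let $X^i$ be $X$ with entries $0$ and $i$ exchanged. In the measure defining $q^*(X^i)$, move mass $p_i$ from $X_0$ and mass $p_0-p_i\ge0$ from $X_i$ to $+\infty$. The result is the measure defining $q(X)$, so $q^*(X^i)\le q(X)$. Since $X_0$ is entry $i$ of $X^i$, for every $i=0,\dots,n$,
$$\mathbb P\big(X_0>q(X)\big)\le\mathbb P\big((X^i)_i>q^*(X^i)\big)\le\mathbb P\big(X_i>q^*(X)\big)+d_{\rm TV}(X^i,X).$$
The laws of $X^i$ and $X$ are products that differ in at most two factors. Replacing one factor at a time gives $d_{\rm TV}(X^i,X)\le\min(1,2d_{\rm TV}(X_i,X_0))$. Now average over $i$ with weights $p_i$, noting that $\sum_{i\ge0}p_i\mathbf 1\{X_i>q^*(X)\}\le\alpha$ by the definition of a quantile. □

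**Theorem 1 (T1a: observable coverage).** *Under A2s,*
$$\mathbb P(Y\in I_1)\ge1-\alpha-\Delta_{\rm stale}.$$

*Proof.* The event $Y\notin I_1$ is the event $R_0>q$. Take $X_i=R_i$ in Lemma 1. □

**Theorem 2 (T1b: latent-cost coverage).** *Assume A2s and that $\eta$ is symmetric about $0$. For $\lambda\ge1$ put $\pi_\lambda=\mathbb P\big(|\eta|<(\lambda-1)b\big)$. Then*
$$(1-\pi_\lambda)\,\mathbb P\big(c_e(t)\notin I_\lambda\big)\le2\alpha+2\Delta_{\rm stale}.\tag{2}$$
*In particular,*
$$\mathbb P\big(c_e(t)\in I_2\big)\ge1-2\alpha-2\Delta_{\rm stale}-\pi_{\rm cal},\qquad\mathbb P\big(c_e(t)\in I_1\big)\ge1-2\alpha-2\Delta_{\rm stale}.$$

*Proof.* Let $D=c_e(t)-\hat c_e$, and let $\sigma=\pm1$ be its sign, with $\sigma=1$ if $D=0$. Suppose that $c_e(t)\notin I_\lambda$ and $\sigma\eta\ge(\lambda-1)b$. Then $q$ is finite, and by (1),
$$|Y-\hat c_e|\ \ge\ |D|+\sigma\eta\ >\ \lambda q+\rho_ea_e+(\lambda-1)b\ \ge\ q+\rho_ea_e ,$$
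so $Y\notin I_1$. The noise $\eta$ is symmetric and independent of $(D,q)$. Given $(D,q)$, the event $\sigma\eta\ge(\lambda-1)b$ therefore has probability at least $(1-\pi_\lambda)/2$. Hence
$$\tfrac12(1-\pi_\lambda)\,\mathbb P\big(c_e(t)\notin I_\lambda\big)\le\mathbb P(Y\notin I_1),$$
and Theorem 1 gives (2).

By (2), the miss probability is at most $2\alpha+2\Delta_{\rm stale}+\pi_\lambda$. Finally $\pi_1=0$, and taking $x=b$ in the definition of $\pi_{\rm cal}$ gives $\pi_2\le\pi_{\rm cal}$. □

**Remark 1.** The term $\pi_{\rm cal}$ enters only because $q$ can be negative. If $I_2$ is built from $\max(q,0)$, it contains $I_1$ and the term can be deleted.

### A.2 Coverage under the noise form of A2

**Theorem 3 (corrected T1b for A2n).** *Assume A1, A2n and A3. The scores may share observations with one another and with $\hat c_e$. For $1\le\lambda\le2$,*
$$\mathbb P\big(c_e(t)\in I_\lambda\big)\ge1-2\alpha-\Delta_{\rm stale}-\pi_{\rm cal}-\varepsilon_{\rm TV}a_e .$$

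*Proof.* If $p_0>\alpha$ then $q=+\infty$ and there is nothing to prove. So assume $p_i\le p_0\le\alpha$. Let $\xi=\eta_{t_e}$ be the noise in $\hat c_e$. By A1, a miss forces $|\xi|>\lambda q$.

*Independent lower bounds for the scores.* Write $R_i=|\eta_{\tau_i}+m_i|-\rho_{e_i}a_i$, where $m_i$ depends only on noise from before $\tau_i$. For real $m$ put $H_i(x;m)=\mathbb P(|\eta_{\tau_i}+m|\le x)$, which is continuous in $x$. Among intervals of a given length, a symmetric unimodal density gives the most mass to the centered one. Thus $H_i(x;m)\le H_i(x;0)$. Define
$$U_i=H_i\big(|\eta_{\tau_i}+m_i|;\,m_i\big),\qquad Z_i=\inf\{x\ge0:H_i(x;0)\ge U_i\}.$$
Given the noise before $\tau_i$, the variable $U_i$ is uniform on $(0,1)$. So $Z_i$ has the law of $|\eta_{\tau_i}|$, is independent of the noise before $\tau_i$, and is a function of the noise up to $\tau_i$. Moreover,
$$0\le Z_i\le|\eta_{\tau_i}+m_i|\le R_i+b .$$
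At most one index $j$ has $\tau_j=t_e$. If there is one, reset $Z_j=0$, which preserves these inequalities. List $\xi$ and the other $Z_i$ in time order, followed by $\eta$. Each is independent of all its predecessors jointly, so $\xi,\eta,Z_1,\dots,Z_n$ are independent.

*Comparison.* Put $z=Q\big(\sum_{i\ge1}p_i\delta_{Z_i}+p_0\delta_{+\infty}\big)$. Then $0\le z\le q+b$, so $\lambda q\ge z-2b$. Condition on $z$, and use first A2n and then the definition of $\pi_{\rm cal}$:
$$\begin{aligned}\mathbb P\big(c_e(t)\notin I_\lambda\big)&\le\mathbb P(|\xi|>z-2b)\\&\le\mathbb P(|\eta|>z-2b)+\varepsilon_{\rm TV}a_e\\&\le\mathbb P(|\eta|>z)+\pi_{\rm cal}+\varepsilon_{\rm TV}a_e .\end{aligned}$$
Apply Lemma 1 to $(|\eta|,Z_1,\dots,Z_n)$. For $i\ne j$, A2n gives $d_{\rm TV}(Z_i,|\eta|)\le\varepsilon_{\rm TV}(t-\tau_i)$. The index $j$, if present, contributes at most $p_j\le\alpha$. Hence $\mathbb P(|\eta|>z)\le2\alpha+\Delta_{\rm stale}$. □

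**Remark 2.** Theorem 3 gives the printed level of T1b whenever $\varepsilon_{\rm TV}a_e\le\Delta_{\rm stale}$, in particular for stationary noise. In Section 6.2, $\varepsilon_{\rm TV}a_e\to1$ and coverage tends to $0$ for arbitrarily small $\alpha$. The coefficient $1$ of the new term therefore cannot be lowered.

### A.3 The path-level certificate

Let $\ell_e,u_e=\hat c_e\mp(\lambda q+\rho_ea_e)$, and let ${\rm OPT}$ be the least true route cost at time $t$. Let ${\rm LB}$ be the least $\ell$-cost of a simple route. Let ${\rm UB}$ be the least $u$-cost over a nonempty set of candidate routes, which may depend on the data.

**Corollary 1.** *Suppose every edge has been observed and satisfies the hypotheses of Theorem 2. With $\lambda=2$ and $\alpha=\alpha'/|E|$,*
$$\mathbb P({\rm LB}\le{\rm OPT}\le{\rm UB})\ge1-2\alpha'-2|E|\Delta_{\rm stale}-|E|\pi_{\rm cal}.$$
*With $\lambda=1$ the last term can be dropped.*

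*Proof.* By Theorem 2 and a union bound, with the stated probability $\ell_e\le c_e(t)\le u_e$ on every edge. Clipping at a floor below the true costs preserves these inequalities. On this event ${\rm LB}$ is at most the $\ell$-cost of an optimal route, which is at most ${\rm OPT}$. Each candidate's $u$-cost is at least its true cost, which is at least ${\rm OPT}$. □

By Section 6.3, $|E|$ cannot be replaced by the maximum route length.
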